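# A Memory Threshold for Black-Box Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for nuclear norm regularized problems scale because they store a few singular vectors instead of a full matrix. We determine, up to a logarithm, how much must be stored when the loss is smooth, strongly convex, and accessed through exact values and gradients. Let the solution be an $n\times p$ matrix of rank $r$, with $n\ge p$, and let the condition number $\kappa$ lie between a large constant and $p/r$. For constant accuracy, $O(n\kappa r\log\kappa)$ bits and $O(\kappa)$ gradients suffice. We prove that every randomized algorithm with at most $\gamma n\kappa r$ bits needs $\exp(\Omega(\kappa r^2))$ gradients in the worst case, where $\gamma>0$ is an absolute constant. The exponent is tight up to logarithms. The lower bound permits exact minimization over active subspaces of dimension $\gamma\kappa r$. It also holds for algorithms that compress their state only after every $D$ gradients, with $\kappa$ replaced by $\kappa/D^4$, provided this ratio exceeds a large constant.

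## 1. Introduction

We study the problem

$$X^*=\arg\min_{X\in\mathbb R^{n\times p}}F(X),\qquad F(X)=f(X)+\lambda\|X\|_*,\tag{1}$$

where $n\ge p$ and $f$ is smooth and strongly convex with condition number $\kappa$. The regularizer is chosen so that $X^*$ has small rank $r$. The answer then occupies $O(nr)$ numbers, and one would like to compute it in about that much space.

Active subspace selection (Hsieh & Olsen, 2014) pursues this goal. It extracts thin matrices $U,V$ from the iterate and the soft-thresholded gradient step, and minimizes $F$ over the matrices $USV^\top$. Its analysis is asymptotic and does not bound the size of the subspace before the iterates approach $X^*$. Later algorithms with global guarantees keep about $\kappa r$ directions (Allen-Zhu et al., 2017). Could a better selection rule, or a different representation such as a sketch, remove the factor $\kappa$?

We show that for black-box losses it cannot be removed at polynomial cost. For $\kappa$ between a large constant and $p/r$, our results are as follows.

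- With at most $\gamma n\kappa r$ bits, every algorithm needs $\exp(\Omega(\kappa r^2))$ gradients to approximate $X^*$ within relative error $1/2$. For $r=1$ and $\kappa=p$, finding a rank-one solution therefore takes either $\Omega(np)$ bits or $\exp(\Omega(p))$ gradients.
- Both quantities are tight up to logarithms. In particular, increasing the memory from $O(nr\log^4\kappa)$ bits to just below the threshold changes the exponent by at most logarithmic factors.
- The lower bound does not rely on compressing after every gradient. If memory is unlimited during rounds of $D$ adaptive gradients, with $D$ at most a small multiple of $\kappa^{1/4}$, the threshold lies between $n\kappa r/D^4$ and $n\kappa r/D^2$, up to constants and a logarithm.

Section 2 reviews earlier work. Section 3 presents the lower bound, Section 4 gives the algorithms, and Section 5 discusses limitations. All proofs are in the Appendix.

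## 2. Related Work and Background

**Low-rank solvers.** Soft-Impute (Mazumder et al., 2010) uses partial SVDs to compute proximal gradient steps. Near a suitable optimum, low-rank projections agree with exact ones (Garber, 2021). Over the nuclear norm ball, the method of (Allen-Zhu et al., 2017) takes $O(\kappa\log(1/\epsilon))$ iterations, and a variant keeps the rank at $O(\kappa r\log\kappa)$. Rank $O(\kappa r)$ is attained for rank-constrained problems in (Liu & Barber, 2020). When $f$ depends on $m$ given linear measurements, sketching uses $O(m+nr)$ storage (Yurtsever et al., 2017). For a general loss, $m=np$.

**Lower bounds.** The classical sparsity and rank bounds for Frank–Wolfe use dense solutions (Jaggi, 2013). Polynomial lower bounds on the number of sparse projections appear in (Garber, 2026). These restrict how iterates are formed, whereas we restrict the number of stored bits, following (Woodworth & Srebro, 2019).

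In that model, polynomial memory–query tradeoffs are known for nonsmooth convex optimization (Marsden et al., 2022; Menart et al., 2026). Exponential tradeoffs are known for feasibility problems at very small tolerances (Blanchard, 2024; Yu & Blanchard, 2026) and for learning from random samples (Raz, 2016). Our bound concerns exact, adaptively chosen gradients at constant accuracy, on problems that gradient descent solves in polynomially many steps.

**Notation.** We write $\|\cdot\|_2$ for the spectral norm and $\mathcal S_\tau$ for soft-thresholding of singular values at level $\tau$. The class $\mathcal F(\kappa,r,R)$ consists of the problems (1) in which $f$ is 1-strongly convex and $\nabla f$ is $\kappa$-Lipschitz in the Frobenius norm, $\operatorname{rank}X^*\le r$, and $\|X^*\|_F\le R$. Algorithms know these parameters and $\lambda$. An *$\epsilon$-solution* is a matrix $\hat X$ with $\|\hat X-X^*\|_F\le\epsilon R$.

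## 3. The Lower Bound

### 3.1. Model and main result

**Definition 1.** An *$(M,D,d)$-method* works in rounds and retains $M$ bits between rounds. It may always read the round number and an unlimited random string. Within a round it has unlimited memory and computation. It makes at least one oracle call per round, choosing adaptively among the following.

- *Full calls*, at most $D$ per round. It chooses any $X$ and receives $f(X)$ and $\nabla f(X)$.
- *Reduced calls*, in any number. It either evaluates $f$ and $\nabla f$ at a matrix of rank at most $d$, or chooses $U,V$ with at most $d$ columns. In the latter case it receives the minimizer $X$ of $F$ over $\{USV^\top\}$, together with $f(X)$ and $\nabla f(X)$.

A round ends with a new state or with the output, whose size is unrestricted. An *$M$-bit method* makes one full call per round and no reduced calls.

Rounds allow a method to query high-rank matrices that it never stores, such as $X-\eta\nabla f(X)$.

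**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $D\ge1$ and*

$$K=\min\{\kappa r/D^4,\ p/D^2\},$$

*and assume $K\ge r/\gamma$. Consider a randomized $(M,D,d)$-method with $M\le\gamma nK$ and $d\le\gamma K$ that makes at most $\exp(\gamma Kr)$ calls. There is a problem in $\mathcal F(\kappa,r,\sqrt r)$, with $\lambda=1$, on which it outputs a $\frac12$-solution with probability at most $\frac1{10}$.*

*In this problem $X^*$ has $r$ singular values equal to 1, $\nabla f(X^*)=-X^*$, and $F(0)-F(X^*)\le6r$.*

By strong convexity, the method also fails to reduce the objective gap by a factor of 48. The hard problem is nondegenerate in the sense of (Hsieh & Olsen, 2014): the singular values of $X^*-\nabla f(X^*)$ are 2 and 0, far from $\lambda=1$.

A run consisting of reduced calls is a single round. Hence, whatever the selection rule, an active subspace method must exceed dimension $\gamma\min\{\kappa r,p\}$ or take exponentially many iterations in the worst case.

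The matrix $X^*$ also minimizes $f$ over $\{\|X\|_*\le r\}$. Take $r=1$ and $\kappa=1/(8\epsilon)$, and divide $f$ by $\kappa$. For $1/(8p)\le\epsilon\le\gamma/8$, minimizing a 1-smooth convex function over the unit nuclear norm ball to objective error $\epsilon$ then takes $\Omega(n/\epsilon)$ bits or $\exp(\Omega(1/\epsilon))$ gradients. Thus the storage of Frank–Wolfe is optimal up to word size, even when the solution has rank one.

### 3.2. The hard instance

We hide $X^*$ as a random rank-$r$ piece of a random rank-$k$ matrix $Q$. A query is unlikely to reveal the piece unless it is correlated with every column block of $Q$, and a small state cannot supply such a query.

The chain of affine functions below follows (Nemirovski, 1994), and smoothing by infimal convolution follows (Guzmán & Nemirovski, 2015). Discarding tangent planes correlated with a hidden direction resembles the wall function of (Bubeck et al., 2019).

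Let $N=2D+2$. Let $k$ be a multiple of $N$ with $8r\le k\le p$, and set

$$a=\frac{2r}{k},\quad \delta=\frac rN,\quad L=\frac{2^{12}N^2k}{r},\quad b=4aL=2^{15}N^2,\quad\beta=1+\frac2L.$$

We regard $n\times k$ matrices as $n\times p$ matrices by appending zero columns.

Let $Q\in\mathbb R^{n\times k}$ have independent uniform entries $\pm1/\sqrt n$. Split its columns into $N$ equal blocks, and let $Q_j$ be $Q$ with all but the $j$-th block set to zero. The $j$-th *link* is

$$\ell_j(Y)=-\langle C_j,Y\rangle-j\delta,\qquad C_j=16NQ_j.$$

Since the columns of $Q$ are unit vectors,

$$\|C_j\|_F^2=256Nk,\qquad\|C_j\|_*\le16k.\tag{2}$$

Call $Q$ *good* if its $k$ singular values lie in $[0.9,1.1]$. For good $Q$, let $O=Q(Q^\top Q)^{-1/2}$. Let $P$ be an independent, uniformly random rank-$r$ orthogonal projector on $\mathbb R^k$. Define

$$X^*=OP,\qquad\ell_*(Y)=-2\langle X^*,Y\rangle-5r,\qquad h=\max\{\ell_1,\dots,\ell_N,\ell_*\}.$$

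Let $\mathcal B=\{Y:\|Y\|_2\le a\}$, and let $\mathcal G$ be the set of pairs $(G,t)$ satisfying

$$\|G\|_2\le b,\qquad\langle G,Y\rangle+t\le h(Y)\ \text{ for all }Y\in\mathcal B,\tag{3}$$

$$\beta\langle G,X^*\rangle+t\le-(2\beta+5)r.\tag{4}$$

The loss is

$$f(X)=\tfrac12\|X\|_F^2+g(X),\qquad g(X)=\max_{(G,t)\in\mathcal G}\Big\{\langle G,X\rangle+t-\frac{\|G\|_F^2}{2L}\Big\}.\tag{5}$$

**Lemma 3.** *For good $Q$, the function $f$ is 1-strongly convex with an $(L+1)$-Lipschitz gradient, and $\nabla f(X^*)=-X^*$. With $\lambda=1$, the matrix $X^*$ solves (1) and $F(0)-F(X^*)\le6r$.*

### 3.3. What a round can learn

For a nonempty $J\subseteq\{1,\dots,N\}$, put $h_J=\max_{j\in J}\ell_j$ and

$$\nu(E)=\max_{\|G\|_2\le b}\Big\{\langle G,E\rangle-\frac{\|G\|_F^2}{2L}\Big\},\qquad g_J(X)=\min_{Y\in\mathcal B}\{h_J(Y)+\nu(X-Y)\}.$$

The function $f_J=\frac12\|\cdot\|_F^2+g_J$ depends only on the blocks indexed by $J$, and not on $P$. Write $\bar X=X-\mathcal S_a(X)$ for $X$ with its singular values clipped at $a$. The next lemma keeps the inner minimizer close to $\bar X$.

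**Lemma 4.** *For every $X$ and every $Y\in\mathcal B$,*

$$\nu(X-Y)\ge\nu(X-\bar X)+\tfrac L2\|Y-\bar X\|_F^2.$$

Call link $j$ *quiet* at $X$ if $|\langle C_j,\bar X\rangle|\le\delta/4$, and *loud* otherwise.

**Lemma 5.** *Fix a good $Q$ and a matrix $X$ at which some link is quiet. Fix a set $J$ containing the first quiet link and all loud links. With probability at least $1-\exp(-kr/(2^{17}N^2))$ over $P$,*

$$f(X)=f_J(X),\qquad\nabla f(X)=\nabla f_J(X).$$

We use this to define a *simulated run*. Every round starts with $J=\{1\}$. At each full call, we add to $J$ all loud links and the first quiet link, if there is one. All calls are answered using the current $f_J$ in place of $f$. A round *escapes* if all $N$ links are loud at one of its full calls.

**Lemma 6.** *Fix the random string, the round number and the initial state of a simulated round. The probability over $Q$ that the round escapes is at most*

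$$(2N)^N\exp\big(-nk/(2^{16}N^2)\big).$$

## 4. Algorithms on Both Sides of the Threshold

To *round at precision $\xi$* means to replace a matrix of rank at most $s$ and Frobenius norm at most $2R$ by one within distance $\xi R$ from a fixed list of such matrices. For $n'\times p'$ matrices, $O((n'+p')s\log(2/\xi))$ bits suffice to index the list. Indeed, write the matrix as $AB^\top$ with $\|A\|_F\le2R$ and $\|B\|_2\le1$, and take volumetric nets of these two balls.

### 4.1. Above the threshold

Let $H$ be a rank-$r$ truncated SVD of $W$. For $s>r$, define

$$\mathcal T_s(W)=H+\mathcal S_\tau(W-H),\qquad\tau=\sigma_{s+1}(W),$$

with $\tau=0$ if $s\ge p$. This matrix has rank at most $s$. The benefit of shrinking retained singular values was identified in (Liu & Barber, 2020).

**Algorithm 1.** Set $\theta=D^2/(4\kappa)$, $s=r+\lceil8r/\theta\rceil$, $\alpha_i=i/(2\kappa)$ and $A_i=i(i+1)/(4\kappa)$. Starting from $X=0$, perform $\lceil(8/\theta)\log(2/\epsilon)\rceil$ rounds as follows.

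1. From $X_0=Z_0=X$, take $D$ accelerated steps (Tseng, 2008):
$$Y_i=\frac{A_{i-1}X_{i-1}+\alpha_iZ_{i-1}}{A_i},\quad Z_i=\mathcal S_{\alpha_i\lambda}\big(Z_{i-1}-\alpha_i\nabla f(Y_i)\big),\quad X_i=\frac{A_{i-1}X_{i-1}+\alpha_iZ_i}{A_i}.$$
2. Set $W=(\theta X_D+Z_D)/(1+\theta)$. Replace $X$ by $\mathcal T_s(W)$, rounded at precision $\epsilon\theta/16$.

**Theorem 7.** *For $1\le D\le\sqrt\kappa$ and $0<\epsilon\le\frac12$, Algorithm 1 finds an $\epsilon$-solution of every problem in $\mathcal F(\kappa,r,R)$. It makes $O((\kappa/D)\log(1/\epsilon))$ calls and retains $O((n\kappa r/D^2)\log(\kappa/\epsilon))$ bits between rounds.*

The case $D=1$ is essentially the known upper bound discussed in Section 2.

### 4.2. Below the threshold

With less memory, we select active subspaces and enumerate guesses for the projection of $X^*$ onto them.

**Algorithm 2.** Set $m=\lceil\log_2(196\kappa)\rceil$ and $\xi=\epsilon/(256m^2\kappa^2)$. For each binary string of length $B=\lceil C\kappa r^2\log^4(\kappa/\epsilon)\rceil$, where $C$ is a large absolute constant, start from $X=0$ and repeat:

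1. Compute $\Delta=\mathcal S_{\lambda/\kappa}(X-\nabla f(X)/\kappa)-X$. If $\|\Delta\|_F\le\epsilon R/\kappa$, output $X$.
2. Read an integer $0\le i<m$, in unary. Let $U,V$ be orthonormal bases spanning the column and row spaces of $X$ together with the leading $\min\{2^ir,p\}$ left and right singular vectors of $\Delta$.
3. Read the index of a matrix $S$ in the rank-$r$ list of precision $\xi$. Replace $X$ by $USV^\top$, rounded at precision $\xi$.

If the string is exhausted or invalid, move to the next one.

**Theorem 8.** *For $\kappa r\le p$ and $0<\epsilon\le\frac12$, Algorithm 2 is an $O(nr\log^4(\kappa/\epsilon))$-bit method. It finds an $\epsilon$-solution of every problem in $\mathcal F(\kappa,r,R)$ within $\exp(O(\kappa r^2\log^4(\kappa/\epsilon)))$ calls.*

Theorems 2, 7 and 8 with $D=1$ give the threshold.

**Corollary 9.** *Assume $1/\gamma\le\kappa\le p/r$. Let $q(M)$ be the least number of calls with which an $M$-bit method finds a $\frac12$-solution, with probability at least $\frac23$, on every problem in $\mathcal F(\kappa,r,\sqrt r)$. For an absolute constant $C'$,*

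$$\begin{aligned}&q(M)\le C'\kappa&&\text{if }M\ge C'n\kappa r\log\kappa,\\&\gamma\kappa r^2\le\log q(M)\le C'\kappa r^2\log^4\kappa&&\text{if }C'nr\log^4\kappa\le M\le\gamma n\kappa r.\end{aligned}$$

## 5. Discussion

For black-box losses, the working memory needed for an efficient solution is governed by the product of rank and condition number, even at a nondegenerate optimum. Two restrictions remain. Our hard loss is not quadratic, so the lower bound makes no claim about least-squares matrix completion or about algorithms that inspect a description of $f$. Also, when $D$ grows we leave a gap between $D^{-4}$ and $D^{-2}$ in the threshold.

## 6. Appendix

We use the following tail bound twice. Let $A$ be a fixed $k\times k$ matrix with $\|A\|_2\le\sigma$. For $0<\eta\le\frac12$ and $u>0$,

$$\Pr\Big[\langle A,P\rangle>\frac rk\big(\operatorname{tr}A+\eta\|A\|_*\big)+u\Big]\le\exp\Big(-\frac{\eta ku}{2\sigma}\Big).\tag{6}$$

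To prove it, realize $P$ as the projector onto the range of a $k\times r$ standard Gaussian matrix $\Gamma$. Rotational invariance gives $\mathbb E[\Gamma\Gamma^\top\mid P]=kP$. Let $\mu_i$ be the eigenvalues of $(A+A^\top)/2$, and put $z=\eta/(2\sigma)$. Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$ give

$$\mathbb Ee^{zk\langle A,P\rangle}\le\prod_i(1-2z\mu_i)^{-r/2}\le\exp\big(rz\operatorname{tr}A+2rz^2\sigma\|A\|_*\big).$$

Markov's inequality now yields (6).

### 6.1. Proof of Theorem 2

*Proof.* We first choose $k$. There is an absolute $c_0\in(0,1)$ such that, for $k\le c_0n$, the matrix $Q$ is good with probability at least $1-2e^{-c_0n}$ (Vershynin, 2018, Theorem 4.6.1). Let $k$ be the largest multiple of $N$ not exceeding

$$k_0=\min\{\kappa r/(2^{13}N^2),\ c_0p\}.$$

Since $N\le4D$, we have $k_0/N^2\ge2c_1K$ with $c_1=\min\{2^{-22},c_0/32\}$. Take $\gamma\le c_1/2^8$. Then $K\ge r/\gamma$ implies $k_0\ge N$, so $k\ge k_0/2$. Consequently

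$$k/N^2\ge c_1K,\qquad k\ge8r,\qquad d\le k/(2^8N^2),\qquad L+1\le\kappa.$$

By Lemma 3, every good $Q$ and every $P$ give a problem with the stated properties.

Fix the random string, and let $T\le e^{\gamma Kr}$ bound the number of calls. There are at most $T2^M$ pairs of a round number and a state. We apply Lemma 6 to all of them, so it does not matter how the actual state depends on $Q$. Condition on a good $Q$ for which none of these rounds escapes. The whole simulated run, stopped after $T$ calls, is now fixed, while $P$ remains uniform.

Next we compare this run with the real one. Every simulated full call satisfies the hypothesis of Lemma 5. So does every reduced call, because $1\in J$ and every link is quiet at a matrix of rank at most $d$:

$$|\langle C_j,\bar X\rangle|\le16N\cdot1.1\cdot ad\le\delta/4.$$

If a subspace call has simulated answer $X$ and $\nabla f(X)=\nabla f_J(X)$, then $X$ satisfies the optimality condition of the real reduced problem and is its unique solution. By induction, the two runs coincide whenever the conclusion of Lemma 5 holds at all simulated calls.

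Finally, let $\hat X$ be the simulated output. If $\hat X$ is within $\sqrt r/2$ of $OP'$ for some rank-$r$ projector $P'$, fix one such $P'$. Success for $P$ then implies $\|P-P'\|_F^2\le r$, that is, $\langle P',P\rangle\ge r/2$. By (6) with $\eta=\frac12$, $\sigma=1$ and $u=r/4$, this has probability at most $e^{-kr/16}$.

The probability that $Q$ is good and the method succeeds is therefore at most

$$T2^M(2N)^Ne^{-nk/(2^{16}N^2)}+Te^{-kr/(2^{17}N^2)}+e^{-kr/16}.$$

We have $r\le n$ and $N\log(2N)\le32D^2\le32n\le32\gamma nK$. Thus the sum is at most

$$e^{(34\gamma-2^{-16}c_1)nK}+e^{(\gamma-2^{-17}c_1)Kr}+e^{-c_1Kr/16}.$$

Because $n\ge K\ge1/\gamma$, a small enough absolute $\gamma$ makes this at most $\frac1{20}$ and makes $Q$ good with probability at least $\frac12$. Averaging over the random string gives a good $Q$ and a $P$ with success probability at most $\frac1{10}$. □

### 6.2. Proof of Lemma 3

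*Proof.* The set $\mathcal G$ is closed and convex, and its elements satisfy $t\le h(0)<0$. It contains $(-2X^*,-5r)$, which represents $\ell_*$ and satisfies (4) with equality. Hence $g$ is the conjugate of the proper, closed, $(1/L)$-strongly convex function

$$G\mapsto\|G\|_F^2/(2L)-\sup\{t:(G,t)\in\mathcal G\}.$$

It follows that $g$ is convex with an $L$-Lipschitz gradient, and that $\nabla g(X)$ is the maximizing $G$ in (5).

At $X=X^*$ the objective in (5) equals

$$\big[\beta\langle G,X^*\rangle+t\big]-\frac{\|G+2X^*\|_F^2}{2L}+\frac{2r}L.$$

By (4), it is maximized at $(-2X^*,-5r)$. So $\nabla f(X^*)=-X^*$ and $g(X^*)=-7r-2r/L$. All nonzero singular values of $X^*$ equal 1, so $X^*\in\partial\|X^*\|_*$ and $X^*$ is optimal. Moreover $F(0)\le0$ and $F(X^*)=-5.5r-2r/L\ge-6r$. □

### 6.3. Proof of Lemma 4

*Proof.* Let $X=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ be an SVD, and put $e_i=(\sigma_i-a)_+$ and $E=X-\bar X$. The maximizer defining $\nu(E)$ is the projection of $LE$ onto the spectral ball of radius $b$:

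$$G_0=\sum_i\min\{Le_i,b\}\,\mathbf u_i\mathbf v_i^\top.$$

Let $U,V$ collect the singular vectors with $e_i\ge2a$. Put $\Delta=Y-\bar X$ and $\Delta'=(I-UU^\top)\Delta(I-VV^\top)$.

The matrix $G_0-L\Delta'$ is block diagonal with respect to $U,V$ and their complements. Its first block has spectral norm at most $b$, and its second at most $2aL+2aL=b$. We may therefore use it in the definition of $\nu(E-\Delta)$. Since $\langle G_0-LE,\Delta'\rangle=0$, expanding gives

$$\nu(E-\Delta)\ge\nu(E)-\langle G_0,\Delta\rangle+\tfrac L2\|\Delta'\|_F^2.\tag{7}$$

Whenever $e_i>0$, the bound $\|Y\|_2\le a$ gives

$$\|\Delta\mathbf v_i\|^2=\|Y\mathbf v_i-a\mathbf u_i\|^2\le2a(a-\mathbf u_i^\top Y\mathbf v_i),$$

and the same bound holds for $\|\Delta^\top\mathbf u_i\|^2$. Therefore

$$-\langle G_0,\Delta\rangle=\sum_i\min\{Le_i,b\}(a-\mathbf u_i^\top Y\mathbf v_i)\ge\tfrac L2\big(\|\Delta V\|_F^2+\|U^\top\Delta\|_F^2\big).$$

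Substitute this into (7) and use $\|\Delta\|_F^2\le\|\Delta V\|_F^2+\|U^\top\Delta\|_F^2+\|\Delta'\|_F^2$. □

### 6.4. Proof of Lemma 5

*Proof.* Let $Y$ attain the minimum defining $g_J(X)$. We first show that $h(Y)=h_J(Y)$.

By (2), every link is $\Lambda$-Lipschitz with $\Lambda^2=256Nk$. Comparing $Y$ with $\bar X$ and using Lemma 4 gives $\frac L2\|Y-\bar X\|_F^2\le\Lambda\|Y-\bar X\|_F$. Hence every link changes by at most $2\Lambda^2/L=\delta/8$ between $\bar X$ and $Y$.

Let $j$ be the first quiet link. Any $i\notin J$ is quiet and larger than $j$, so

$$\ell_i(Y)\le-(j+1)\delta+\tfrac38\delta<-j\delta-\tfrac38\delta\le\ell_j(Y).$$

Also $\ell_j(Y)\ge-2r$, whereas $\ell_*(Y)\le2ar-5r\le-3r$. Thus $h(Y)=h_J(Y)$. By (3) and (5),

$$g(X)\le h(Y)+\nu(X-Y)=g_J(X).\tag{8}$$

Next we exhibit a pair attaining this bound. Set $G=\nabla\nu(X-Y)$ and $t=h_J(Y)-\langle G,Y\rangle$. The convex function $g_J$ lies below the differentiable function $h_J(Y)+\nu(\cdot-Y)$ and touches it at $X$, so $\nabla g_J(X)=G$. Optimality of $Y$ gives

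$$G=W-\sum_{i\in J}\pi_iC_i,\qquad\langle W,Y\rangle=a\|W\|_*,$$

where $W$ is normal to $\mathcal B$ at $Y$ and $\pi$ is a probability vector on the links attaining $h_J(Y)$. It follows that $(G,t)$ satisfies (3), that $t\le-a\|W\|_*$, and that

$$\langle G,X\rangle+t-\|G\|_F^2/(2L)=g_J(X).$$

If $(G,t)$ also satisfies (4), then by (8) it is the maximizer in (5), and both claimed equalities follow.

It remains to bound the probability that (4) fails. None of $G,t,W,\pi$ depends on $P$. Let $A$ be $O^\top$ times the first $k$ columns of $G$, so that $\langle G,X^*\rangle=\langle A,P\rangle$. Since $O^\top Q\succeq0.9I$, we have $\langle C_i,O\rangle\ge14.4k$. Together with (2), this gives

$$\operatorname{tr}A\le\|W\|_*-14.4k,\qquad\|A\|_*\le\|W\|_*+16k,\qquad\|A\|_2\le b.$$

Apply (6) with $\eta=\frac14$ and $u=3r$. Except with probability $e^{-3kr/(8b)}\le e^{-kr/(2^{17}N^2)}$,

$$\langle G,X^*\rangle\le\frac{5r}{4k}\|W\|_*-7r\le\frac a\beta\|W\|_*-7r.$$

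In that case $\beta\langle G,X^*\rangle+t\le-7\beta r\le-(2\beta+5)r$, which is (4). □

### 6.5. Proof of Lemma 6

*Proof.* For fixed $X$, each column block of $\bar X$ has squared Frobenius norm at most $a^2k/N$. By Hoeffding's inequality, a given link is loud at $X$ with probability at most

$$\rho=2\exp\Big(-\frac{n(\delta/4)^2}{2(16N)^2a^2k/N}\Big)=2\exp\Big(-\frac{nk}{2^{15}N^3}\Big).$$

If the round escapes, each link $j\ge2$ enters $J$ at some full call $t_j\le D$. At most $D$ of these links are quiet on entry. So there is a set $I$ of $N-1-D=N/2$ links that are loud on entry. There are at most $(2D)^N\le N^N$ choices of $(t_j)_j$ and $I$.

Fix one choice. Run the round with the prescribed sets $J_t=\{1\}\cup\{j:t_j\le t\}$, padding with queries at zero if it ends early. The $t$-th full query is now a function of the blocks in $J_{t-1}$ alone. Conditional on these blocks, those with $t_j=t$ are independent and uniform. Exposing the blocks in this order shows that all $j\in I$ are loud on entry with probability at most $\rho^{N/2}$.

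An escaping round agrees with the prescribed run for its own choice of $(t_j)_j$ and $I$. Its probability is therefore at most $N^N\rho^{N/2}$, which implies the claim. □

### 6.6. Proof of Theorem 7

*Proof.* We first recall the standard potential argument for the accelerated steps. Let

$$\Phi_i(Z)=f(Y_i)+\langle\nabla f(Y_i),Z-Y_i\rangle+\lambda\|Z\|_*\le F(Z).$$

Smoothness, convexity and $\kappa\alpha_i^2\le A_i$ give the first inequality below. The second holds because $Z_i$ minimizes the 1-strongly convex function $\alpha_i\Phi_i+\frac12\|\cdot-Z_{i-1}\|_F^2$.

$$\begin{aligned}A_iF(X_i)-A_{i-1}F(X_{i-1})&\le\alpha_i\Phi_i(Z_i)+\tfrac12\|Z_i-Z_{i-1}\|_F^2\\&\le\alpha_iF(X^*)+\tfrac12\|Z_{i-1}-X^*\|_F^2-\tfrac12\|Z_i-X^*\|_F^2.\end{aligned}$$

Put $e=\|X-X^*\|_F$. Summing over $i$, and using strong convexity and $A_D\ge\theta$, gives $\theta\|X_D-X^*\|_F^2+\|Z_D-X^*\|_F^2\le e^2$. Hence $w=\|W-X^*\|_F$ satisfies $w^2\le e^2/(1+\theta)$.

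Next we bound the effect of truncation. The matrix $E=W-\mathcal T_s(W)$ satisfies $\|E\|_2\le\tau$, $\|E\|_F^2\ge(s-r)\tau^2$ and $\langle E,\mathcal T_s(W)\rangle\ge0$. Let $X'$ be the compression of $X^*$ to the orthogonal complements of the leading $r$ singular vectors of $W$. It has rank at most $r$, and the Eckart–Young theorem gives $\|X'\|_F\le w+\|W-H\|_F\le2w$. Thus $\langle E,X^*\rangle=\langle E,X'\rangle\le2\tau\sqrt r\,w$, and

$$\|\mathcal T_s(W)-X^*\|_F^2\le w^2+4\tau\sqrt r\,w-(s-r)\tau^2\le\Big(1+\frac{4r}{s-r}\Big)w^2\le\Big(1-\frac\theta4\Big)e^2.$$

After rounding, the error is at most $(1-\theta/8)e+\epsilon\theta R/16$. It never exceeds $R$, so rounding is always applicable. After $t$ rounds it is at most $(1-\theta/8)^tR+\epsilon R/2$. The bounds follow from $s=O(\kappa r/D^2)$. □

### 6.7. Proof of Theorem 8

*Proof.* Put $E=X^*-X$ and $e=\|E\|_F$. The proximal gradient map contracts distances by $1-1/\kappa$, so

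$$\|E-\Delta\|_F\le(1-1/\kappa)e.\tag{9}$$

Therefore $e/\kappa\le\|\Delta\|_F\le2e$. Any output is an $\epsilon$-solution, and the algorithm stops once $e\le\epsilon R/(2\kappa)$. We construct a string on which it stops.

Suppose it has not stopped. Squaring (9) gives $2\langle\Delta,E\rangle\ge\|\Delta\|_F^2+e^2/\kappa$, and so $\langle\Delta,E\rangle\ge\|\Delta\|_F\,e/\sqrt\kappa$.

Let $E_i$ be the compression of $E$ to the leading $\min\{2^ir,p\}$ singular vectors of $\Delta$. It has rank at most $2r$. Split the SVD of $\Delta$ into $\Delta_0$, containing the first $r$ terms, and $\Delta_i$, containing the terms with indices in $(2^{i-1}r,2^ir]$. For $i\ge1$ we have $\|\Delta_i\|_2\le\|\Delta\|_F/\sqrt{2^{i-1}r}$, so

$$\langle\Delta_i,E\rangle=\langle\Delta_i,E_i\rangle\le2^{1-i/2}\|\Delta\|_F\|E_i\|_F.$$

This also holds for $i=0$ by Cauchy–Schwarz. Summing gives

$$e/\sqrt\kappa\le\sum_{i\ge0}2^{1-i/2}\|E_i\|_F.$$

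The terms with $i\ge m$ contribute at most $7\cdot2^{-m/2}e\le e/(2\sqrt\kappa)$. Hence some $i<m$ satisfies $\|E_i\|_F^2\ge2^ie^2/(16m^2\kappa)$.

Choose this $i$. The matrix $X+E_i$ lies in $\{USV^\top\}$, at squared distance $e^2-\|E_i\|_F^2$ from $X^*$. The projection of $X^*$ onto this space is at least as close. Its core $U^\top X^*V$ has rank at most $r$ and Frobenius norm at most $R$, and we let the string encode its rounding. Since $e>\epsilon R/(2\kappa)$, the new error is at most

$$\Big(1-\frac{2^i}{32m^2\kappa}\Big)e+2\xi R\le\Big(1-\frac{2^i}{64m^2\kappa}\Big)e.$$

The initial error is at most $R$, so the chosen integers satisfy

$$\sum2^i\le64m^2\kappa\log(2\kappa/\epsilon)+2^m.$$

Each step reads $O(2^ir^2\log(\kappa/\epsilon))$ bits. A string of length $B$ therefore suffices.

The algorithm makes at most $(B+1)2^B$ calls. It stores the current string, a position in it, and a rounded matrix of rank at most $r$. Since $\kappa r\le n$, this is $O(nr\log^4(\kappa/\epsilon))$ bits. □

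## References

Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Garber, D. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM J. Optim.*, 2021.

Garber, D. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

Hsieh, C.-J. and Olsen, P. A. Nuclear norm minimization via active subspace selection. *ICML*, 2014.

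Jaggi, M. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

Liu, H. and Barber, R. F. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

Mazumder, R., Hastie, T., and Tibshirani, R. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

Raz, R. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

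Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Woodworth, B. and Srebro, N. Open problem: the oracle complexity of convex optimization with limited memory. *COLT*, 2019.

Yu, J. and Blanchard, M. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

Yurtsever, A., Udell, M., Tropp, J. A., and Cevher, V. Sketchy decisions: convex low-rank matrix optimization with optimal storage. *AISTATS*, 2017.
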